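# Finding Optimal Traveling Salesman Tours with Few Threshold Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold test asks whether the cost of one feasible solution exceeds that of another by at most a chosen amount. We show that a randomized algorithm can minimize a linear cost over any known subset of {0,1}^d with Õ(d^{3/2}) such tests, provided the weights are integers with polynomially many bits. For the symmetric Traveling Salesman Problem on n cities, under the same proviso, Õ(n^{14/5}) tests suffice. The best published bounds we know are Õ(d²) and Õ(n³). Our algorithms succeed with probability at least 2/3 on every instance. We count tests only, and not the computation between them.

## I. Introduction

This paper asks how many tours a search algorithm must examine to find an optimal one. Weiner, Savage and Bagchi [1] proved that if the neighborhoods are fixed before the instance is presented, an exact search for the Traveling Salesman Problem (TSP) examines at least ((n−2)/2)! tours. We keep their measure of effort, but let the search choose its next tour in the light of everything it has seen. We also let it use the acceptance test of simulated annealing and threshold accepting [2,3], which asks whether a move raises the cost by at most λ.

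Suppose that the weights are integers of absolute value at most 2^B. We give randomized algorithms that find an optimum with probability at least 2/3 using

- O(d^{3/2} (log d)^{1/2} log(dB)) tests, for any problem whose feasible solutions are subsets of a d-element set;
- O(n^{14/5} (log n)² log(nB)) tests, for the symmetric TSP.

The number of bits B enters only through its logarithm. Computation between tests is unrestricted.

The algorithm asks any test whose answer is sufficiently uncertain. There cannot be many such tests, because there are few essentially different instances. When none is left, the costs of nearly all solutions are predictable, and the optimum is likely to be one of the rare exceptions. The main step of the proof shows that the optimum cannot be such an exception many times in succession.

Section II describes the model and earlier work. Sections III and IV develop the two kinds of step that the algorithm takes. In section V we count these steps and obtain the general bound, and in section VI we improve it for the TSP.

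## II. The TSP and Threshold Search

A *subset problem* is a known set S ⊆ {0,1}^d of feasible solutions, where d ≥ 2. An instance is an unknown *parameter* x ∈ Z^d with |x[i]| ≤ 2^B, where B ≥ 1. The cost of s is c(s,x) = s·x. For the TSP, d = n(n−1)/2 and S consists of the Hamiltonian circuits. Logarithms and entropies are natural, and L = log(dB).

**Definition:** A *threshold test* names s, t ∈ S and a real number λ, and is told whether c(s,x) − c(t,x) ≤ λ.

An algorithm learns about x only through such tests. Its complexity is the largest number of tests it makes. The neighborhood search of [1] uses tests with λ = 0 between the current tour and its neighbors.

Adaptive algorithms have long been known to escape the factorial bound. Following Meyer auf der Heide [4], Kolinek [5] showed that polynomially many general linear tests solve the TSP. The point location methods of Kane, Lovett and Moran [6] and of Hopkins, Kane, Lovett and Mahajan [7] bring this to Õ(d log|S|). The closest work is that of Cohen-Addad et al. [8], who achieve O(d log²d · log|S|) for real weights using only tests with λ = 0. One can also measure the cost differences on an affine basis of S exactly, with O(d(B + log d)) threshold tests. When B is large, these bounds are at best quadratic in d for general S and cubic in n for the TSP.

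Our results need both nonzero thresholds and integer weights. They therefore do not improve the bound of [8] in its own model.

We may assume that all vectors in {0,1}^d have distinct costs. To see this, replace x by 2^d x + (1, 2, …, 2^{d−1}). A test of the new parameter is a test of the old one with a different threshold, and the new optimum is optimal for the old parameter. The quantity L changes by at most a constant factor. We make this assumption from now on. We write s* for the optimum and

  g_x(s) = c(s,x) − c(s*,x)

for the *gap* of s. Every solution other than s* has gap at least 1.

We need one standard device. A *signed sum* is a linear combination with coefficients in {−1,0,1}. A list of vectors is *dissociated* if no nontrivial signed sum of them vanishes. If k vectors in {−1,0,1}^{e+1} are dissociated, their subset sums are distinct, so 2^k ≤ (2k+1)^{e+1}. Let D(e) = O(e log e) be the largest k satisfying this inequality, and put

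  D = D(d),  δ = 1/(25D²).

To *sieve* a list of vectors in {−1,0,1}^{d+1}, scan it in order and keep each vector that is not a signed sum of those already kept. The kept vectors are dissociated, so there are at most D of them. The next lemma is a form of the sampling argument of [6] and of Clarkson [9].

**Lemma 1:** Fix a linearly ordered subset of {−1,0,1}^{d+1}, a distribution on it, and a set of *eligible* vectors. Draw N independent samples and sieve the eligible ones in increasing order. Let v be a further independent sample. With probability at least 1 − D/(N+1), either v is ineligible or v is a signed sum of kept vectors that do not follow it in the order.

**Proof:** Sieve the eligible vectors among all N+1 samples. Deleting a sample that was not kept does not change the kept vectors. Hence at most D of the samples violate the conclusion with respect to the other N. The samples are exchangeable, and the bound follows. QED

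## III. Classes of Parameters and Balanced Tests

We first show that there are few gap functions up to a small relative error. The count of simplices below is the volume argument of Bárány for the facets of 0/1 polytopes; see [10].

**Lemma 2:** The parameters can be partitioned into exp(O(dL)) classes so that, whenever x and x′ lie in one class,

  g_x(s) ≤ (1+δ) g_{x′}(s) for all s ∈ S.

**Proof:** Let P be the convex hull of S, of dimension k; we may assume k ≥ 1. A *flag* is a chain of faces G_0 ⊂ … ⊂ G_{k−1} with dim G_j = j.

Projection onto k suitable coordinates maps P bijectively onto a full-dimensional 0/1 polytope. Triangulate this polytope using its vertices. Each k-simplex has volume at least 1/k!, so there are at most k! of them. The triangulation restricts to a triangulation of each face. Thus for every flag there are nested simplices σ_0 ⊂ … ⊂ σ_k of the triangulation with dim σ_j = j and with σ_j ⊆ G_j for j < k. These simplices determine the flag. Hence P has at most k!(k+1)! flags.

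For each nonempty proper face G, fix an affine function φ_G on P that is nonnegative, vanishes exactly on G, and has maximum 1. Suppose that ψ is a nonnegative affine function on P with zero set G. Subtracting the largest multiple of φ_G that leaves it nonnegative strictly enlarges the zero set. Starting with ψ = g_x and repeating, we obtain

  g_x = Σ_j α_j φ_{G_j},  0 ≤ α_j ≤ d·2^B,

for a flag with G_0 = {s*}. Faces that were skipped receive coefficient zero. Fix one such expression for each x.

The class of x records the flag and, for each j, either the fact that α_j < δ/(4d) or else the integer i with (1+δ/4)^i ≤ α_j < (1+δ/4)^{i+1}. There are (dB)^{O(1)} possibilities for each j, which gives the stated count.

Two parameters in one class have the same optimum. For every other s,

  g_x(s) ≤ (1+δ/4) g_{x′}(s) + δ/4 ≤ (1+δ) g_{x′}(s),

because g_{x′}(s) ≥ 1. QED

Until the end of section V we suppose that x is drawn from a known distribution; the minimax theorem will remove this assumption. Let Z be the class of x. The *history* h consists of the algorithm's random choices and the answers received so far. In describing a single step, all probabilities are conditional on h. Measuring progress by entropy, and sampling from the conditional law of the optimum, are ideas familiar from the work of Russo and Van Roy [11].

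Fix a number 0 < η ≤ 10^{−7}, to be chosen later.

**Definition:** A class *forces* an answer to a test if all its members give that answer. The test is *balanced* if each of its two answers is forced by Z with probability at least η.

**Lemma 3:**

(a) A balanced test lowers the conditional entropy of Z by at least η log 2 in expectation.

(b) If no test is balanced, there are numbers m(s,t) = −m(t,s) such that, for each pair s, t, with probability at least 1 − 2η,

  |c(s,x) − c(t,x) − m(s,t)| ≤ δ (g_x(s) + g_x(t)).  (1)

**Proof:** (a) One of the answers has probability at most 1/2. For each class that forces it, the conditional law of the answer has relative entropy at least log 2 with respect to its unconditional law. These classes have total probability at least η. So the mutual information of Z and the answer is at least η log 2.

(b) Put m(s,s) = 0, and treat each pair of distinct solutions in one order only. Let I be the smallest interval containing c(s,x′) − c(t,x′) for all x′ in Z. By Lemma 2, its length is at most δ(g_x(s) + g_x(t)).

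Let m(s,t) be the least λ for which Pr[max I ≤ λ] ≥ η. Then Pr[max I < m(s,t)] < η. Since the test with threshold m(s,t) is not balanced, also Pr[min I > m(s,t)] < η. Outside these two events m(s,t) lies in I, which gives (1). QED

## IV. Probes

Let μ be the law of s* given the history. The algorithm repeats the following step.

1. If some s has μ(s) ≥ 1/100, output s and stop.
2. Otherwise, if some test is balanced, make that test.
3. Otherwise, make a *probe*.

A probe tries to confirm the predictions m(s,t) on almost all of μ. We first choose, without any tests, a base solution t, a reference parameter θ, and a set U.

By the antisymmetry of m, there is a t for which V = {s : m(s,t) ≥ 0} has μ(V) ≥ 1/2. Write

  m(s) = m(s,t),  Δ_x(s) = c(s,x) − c(t,x).

Say that x is *accurate* at s ∈ V if

  |Δ_x(s) − m(s)| ≤ 3δ (m(s) + g_x(t)).  (2)

Since g_x(s) = Δ_x(s) + g_x(t), inequality (1) gives

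  (1−δ) |Δ_x(s) − m(s)| ≤ δ (m(s) + 2g_x(t)),

which implies (2). So x is accurate at any given s ∈ V with probability at least 1 − 2η.

Let q be the least number with Pr[g_x(t) ≤ q] ≥ 1/10. Conditionally on this event, the part of V where x is inaccurate has expected μ-measure at most 20η. Fix a parameter θ with g_θ(t) ≤ q for which that measure is at most 20η. Let U consist of those s ∈ V, other than t, at which θ is accurate. Then

  μ(U) ≥ 0.48,  Pr[g_x(t) ≥ g_θ(t)] ≥ 0.9.  (3)

Put u_x(s) = Δ_x(s) − Δ_θ(s). This is a linear function of the vector (s,1).

**Definition:** A solution s ∈ U is *r-good* if |u_x(s)| ≤ 6δ (m(s) + r).

Two threshold tests decide whether s is r-good. The probe proceeds as follows.

*First stage.* Draw p = ⌊1/(40η)⌋ independent samples from μ. By binary search on the exponent, find the least r ∈ {1, 2, 4, …} for which all the samples lying in U are r-good.

*Second stage.* Draw N = ⌈D/η⌉ further samples from μ. Sieve the vectors (s,1) of the r-good samples in increasing order of m(s), breaking ties by a fixed order on S. A sample in U is tested for goodness only if its vector is not a signed sum of those already kept.

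Let τ be the record of the probe, consisting of its samples and answers. It determines r = r(τ) and the kept solutions.

**Definition:** A solution s ∈ U is *covered* by τ if (s,1) is a signed sum of kept vectors (s′,1) with m(s′) ≤ m(s). We write C(τ) for the set of covered solutions.

**Definition:** A solution s ∈ U is a *witness* for τ if some parameter x′ consistent with τ has |u_{x′}(s)| ≥ (m(s) + r)/4.

**Lemma 4:**

(a) A probe makes O(D + L/η) tests in expectation.

(b) If x′ is consistent with τ and s ∈ C(τ), then |u_{x′}(s)| ≤ 6Dδ (m(s) + r).

(c) If s is drawn from μ independently of τ, then Pr[s ∈ U ∖ C(τ)] ≤ 41η.

(d) The true optimum s* is a witness for τ with probability at least 3/10.

**Proof:** Fix x, and consider a sample from μ that is independent of the first stage. If it lies in U and is not r-good, then it requires a strictly larger power of two than each of the p first-stage samples. By symmetry this has probability at most 1/(p+1) ≤ 40η.

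(a) We have |u_x(s)| ≤ 2d·2^B, so only B + O(log d) exponents are possible. The first stage therefore makes O(pL) tests. Every sample tested in the second stage is either kept or not r-good. The expected number of these is at most D + 40ηN = O(D).

(b) Every kept solution is r-good under x′. Apply u_{x′} to the signed sum for s. It has at most D terms, and each satisfies m(s′) ≤ m(s).

(c) Apply Lemma 1 with x and r fixed, the r-good solutions being eligible. Together with the first paragraph, this bounds the probability by 40η + D/(N+1) ≤ 41η.

(d) Consider three events: s* ∈ U; g_x(t) ≥ g_θ(t); and x is accurate at every first-stage sample in U. The last fails with probability at most 2ηp ≤ 0.05. By (3), all three hold with probability at least 0.33. Suppose they do.

Applying (2) to both x and θ shows that every first-stage sample s in U has |u_x(s)| ≤ 6δ(m(s) + g_x(t)). Since t ≠ s*, we have g_x(t) ≥ 1, and so r ≤ 2g_x(t). Finally, Δ_x(s*) = −g_x(t), and θ is accurate at s*. Hence

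  −u_x(s*) ≥ g_x(t) + m(s*) − 3δ (m(s*) + g_θ(t)) ≥ (m(s*) + g_x(t))/2 ≥ (m(s*) + r)/4.

Thus s* is a witness, with x′ = x. QED

By (c), a solution drawn independently from μ is rarely an uncovered member of U. By (b) and (d), the true optimum often is one, although it has the same law. We next show that this cannot go on for long.

## V. A Bound on the Number of Probes

For the sake of the TSP we allow some advance knowledge. Suppose that s* is known to lie in one of the sets S_1, …, S_M ⊆ S. Suppose also that for each i, all members of S_i are supported on a common set of at most e coordinates, where 2 ≤ e ≤ d. One may always take M = 1 and e = d. Put

  E = D(e),  η = 10^{−7}/√E.

**Definition:** A *chain* is a sequence (s_1,a_1), …, (s_k,a_k) of solutions s_i and affine functions a_i such that a_i(s_i) = 1 and |a_i(s_j)| < 1/D whenever j > i. The chain *confines* a set A ⊆ S if |a_i(s)| < 1/D for all i and all s ∈ A.

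**Lemma 5:** A chain whose solutions all lie in one of the sets S_1, …, S_M has length at most E.

**Proof:** Suppose that a nontrivial signed sum of the first min(k, D+1) vectors (s_j,1) vanishes. Let i be the first index with a nonzero coefficient. Applying a_i, regarded as a linear function of (s,1), expresses 1 as a sum of at most D numbers of absolute value less than 1/D. This is impossible.

Those vectors are therefore dissociated, which forces k ≤ D. So all k vectors are dissociated. They use at most e+1 coordinates, and hence k ≤ E. QED

**Lemma 6:** The expected number of probes is O(log M + √E).

**Proof:** We attach to s* a *label* Y, which is used only in the analysis and is not seen by the algorithm. Together with the history, the label determines a set A containing s* and a chain that confines A. Initially Y is the least i with s* ∈ S_i, the set A is S_i, and the chain is empty. Later we append bits to Y, shrink A, and extend the chain by solutions taken from A. By Lemma 5, the chain never has more than E entries.

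Fix a history h at which a probe is about to be made. Call the probe *informative* if the mutual information of Y and τ, given h, is at least 10^{−6}. Call it *quiet* otherwise. We prove the following.

*Claim.* At a quiet probe we can append one bit to Y so that the expected length of the chain increases by Ω(√E).

Let ν be the law of τ. For each value y of the label, let μ_y and ν_y be the laws of s* and of τ given Y = y. Define

- w_y, the probability given Y = y that s* is a witness for τ;
- v_y, the total variation distance between ν_y and ν;
- f_y, the probability that s ∈ U ∖ C(τ) when s and τ are drawn independently from μ_y and ν.

By Lemma 4(d), the mean of w_Y is at least 3/10, so Pr[w_Y ≥ 1/6] ≥ 0.16. By Pinsker's inequality, the mean of v_Y is below 10^{−3}, so Pr[v_Y > 1/24] ≤ 0.05. By Lemma 4(c), Pr[f_Y > 820η] ≤ 0.05. Therefore, with probability at least 1/20, the label satisfies

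  w_y ≥ 1/6,  v_y ≤ 1/24,  f_y ≤ 820η.  (4)

To every other label we append a zero and change nothing. Now fix a label y that satisfies (4).

Give each pair (s,τ) in which s is a witness for τ the mass

  ρ(s,τ) = Pr[s* = s and the record is τ | Y = y] · min(1, ν(τ)/ν_y(τ)),

and give all other pairs mass zero. The total mass is at least w_y − v_y ≥ 1/8. The two marginals of ρ are bounded by μ_y and ν respectively.

Let m_0 be a median of m(s) under ρ, and let W = {s ∈ A ∩ U : m(s) ≤ m_0}. Then μ_y(W) ≥ 1/16. Let ρ⁺ be the probability distribution obtained by restricting ρ to m(s) ≥ m_0 and normalizing. Its marginals are bounded by 16μ_y and 16ν.

Draw k = ⌊5√E⌋ independent pairs (s_i,τ_i) from ρ⁺. By (4) and the choice of η, we have k f_y ≤ 1/2048. Call an ordered pair i ≠ j *bad* if s_j ∉ C(τ_i).

- The expected number of bad pairs is at most 256k² f_y ≤ k/8.
- The expected μ_y-measure of the part of W outside ∩_i C(τ_i) is at most 16k f_y ≤ 1/128.

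By Markov's inequality, there is an outcome with at most k/2 bad pairs in which

  A′ = W ∩ C(τ_1) ∩ … ∩ C(τ_k)

has μ_y(A′) ≥ 1/32. Fix such an outcome, as a function of h and y.

Delete one index from each bad pair. At least k/2 indices remain; list them in nonincreasing order of m(s_i). For each of them, take a parameter x_i consistent with τ_i that shows s_i to be a witness, and put

  a_i = u_{x_i} / u_{x_i}(s_i).

Then a_i(s_i) = 1. If s ∈ C(τ_i) and m(s) ≤ m(s_i), Lemma 4(b) gives

  |a_i(s)| ≤ 24Dδ · (m(s) + r(τ_i)) / (m(s_i) + r(τ_i)) ≤ 24Dδ < 1/D.

This applies to every later s_j in the list. It also applies to every s ∈ A′, since m(s) ≤ m_0 ≤ m(s_i). Moreover, each s_i lies in the support of μ_y and hence in A, where the functions of the old chain are small. So appending the new pairs to the old chain gives a chain that confines A′.

The new bit of the label says whether s* ∈ A′. If so, we adopt the longer chain and replace A by A′. If not, we keep the old chain and the old A. The expected increase in length is at least (1/20)(1/32)(k/2) = Ω(√E). This proves the claim.

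Now consider any fixed finite number of steps of the algorithm. Let n_1 and n_2 be the expected numbers of informative and quiet probes among them. Since the chain has length at most E, the claim gives n_2 = O(√E).

The entropy of Y given the history starts at no more than log M and is never negative. A new bit raises it by at most log 2. No step of the algorithm raises it in expectation, and an informative probe lowers it by at least 10^{−6} in expectation. Hence

  10^{−6} n_1 ≤ log M + n_2 log 2.

Neither bound depends on the number of steps considered, and the lemma follows. QED

**Theorem 1:** Let S_1, …, S_M and e be as above. There is a randomized algorithm that makes

  O( dL (log M + √(e log e)) )

threshold tests and finds s* with probability at least 9/10. This holds for every integer parameter bounded by 2^B that has distinct costs and has its optimum in S_1 ∪ … ∪ S_M.

**Proof:** Fix a distribution on these parameters and run the algorithm of section IV. By Lemmas 2 and 3(a), the expected number of balanced tests is O(dL/η) = O(dL√E). By Lemma 4(a), a probe makes O(dL) tests in expectation, whatever the history. By Lemma 6, the expected total number of tests is therefore at most some

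  T = O(dL (log M + √E))

that does not depend on the distribution.

The expected number of steps is finite, so the algorithm stops with probability one. By the stopping rule, its output is correct with probability at least 1/100. If we cut it off after 200T tests, it is still correct with probability at least 1/200.

There are finitely many parameters, and finitely many essentially different deterministic algorithms of this depth. The minimax theorem, used as by Yao [12], gives one randomized algorithm of depth at most 200T that is correct with probability at least 1/200 on every parameter. Run it a constant number of times, and select the cheapest output by tests with λ = 0. QED

Taking M = 1 and e = d, and recalling the reduction to distinct costs, we obtain the general bound.

**Corollary:** For every S ⊆ {0,1}^d and integer weights bounded by 2^B, a randomized algorithm finds an optimal solution with probability at least 9/10 using O(d^{3/2} (log d)^{1/2} log(dB)) threshold tests.

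For example, when B is polynomial in n, the TSP on a given planar or bounded-degree graph needs only Õ(n^{3/2}) tests.

## VI. A Subcubic Bound for the TSP

On the complete graph the corollary gives only Õ(n³). We do better by placing the optimal tour in one of a moderate number of sparse graphs.

An *arc* is an ordered pair of distinct cities. We write x[ab] for the length of the link between a and b.

**Definition:** Two arcs (a,b) and (a′,b′) on four distinct cities *conflict* if

  x[ab] + x[a′b′] > x[ab′] + x[a′b].

The *conflict graph* Γ has the arcs as vertices and the conflicting pairs as edges.

The appendix shows that O(DL log n) tests determine Γ with probability at least 9/10.

**Lemma 7:** Orient the optimal tour. Its arcs can be partitioned into three independent sets of Γ.

**Proof:** Place the arcs of the tour as points on a circle, in tour order, and draw each conflict between them as a chord. Suppose that two chords cross. Then there are distinct arcs e_1, e_2, e_3, e_4 in this cyclic order such that e_1 conflicts with e_3 and e_2 conflicts with e_4.

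Removing these arcs leaves four directed paths P_1, …, P_4, where P_i follows e_i and may be a single city. Exchange the heads of e_1 and e_3, and also those of e_2 and e_4. The result is the tour P_1 P_4 P_3 P_2; this is the double bridge move of Lin and Kernighan [13]. Both exchanges lower the cost, which contradicts optimality.

So no chords cross. The graph they form is outerplanar and hence 3-colorable. QED

The next proof uses the method of Kleitman and Winston [14].

**Lemma 8:** Let n ≥ 1024. The graph Γ determines a family of exp(O(n^{4/5} log²n)) sets of O(n^{8/5}) links each, such that one of these sets contains the optimal tour.

**Proof:** Let F be a set of f ≥ n^{8/5} arcs, so that f ≥ 2n^{3/2}. By convexity, at least f²/(4n) pairs of arcs in F share a tail. Each such pair determines a pair of heads. By convexity again, F contains at least f⁴/(32n⁴) quadruples of the form

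  {(a,b), (a,b′), (a′,b), (a′,b′)}.

The four cities of such a quadruple are distinct. Since costs are distinct, exactly one of the pairs {(a,b), (a′,b′)} and {(a,b′), (a′,b)} is a conflict. Different quadruples give different conflicts. Hence some arc has at least f³/(16n⁴) ≥ f·n^{−4/5}/16 neighbors in F.

Let J be an independent set of Γ. Start with F equal to the set of all arcs and K empty. While |F| ≥ n^{8/5}, select the arc of F with the most neighbors in F, breaking ties by a fixed rule. If it is not in J, delete it from F. If it is in J, move it from F to K and delete its neighbors from F.

Throughout this process, J ⊆ K ∪ F. Each addition to K multiplies |F| by at most 1 − n^{−4/5}/16, so |K| = O(n^{4/5} log n). A selected arc belongs to J exactly when it belongs to the final K. Thus Γ and the final K determine the whole run, and with it the final F.

Every independent set therefore lies in one of exp(O(n^{4/5} log²n)) sets K ∪ F, each of size O(n^{8/5}). Take all unions of three such sets, forget orientations, and apply Lemma 7. QED

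**Theorem 2:** For the symmetric n-city TSP with integer lengths of absolute value at most 2^B, a randomized algorithm finds an optimal tour with probability at least 2/3 using

  O( n^{14/5} (log n)² log(nB) )

threshold tests.

**Proof:** For n < 1024, compare all tours. Otherwise, first determine Γ. For each set in the family of Lemma 8, let S_i consist of the tours contained in it. Then apply Theorem 1 with

  d = n(n−1)/2,  log M = O(n^{4/5} log²n),  e = O(n^{8/5}).

Each of the two stages fails with probability at most 1/10, and the second dominates the number of tests. QED

We have not shown that either exponent is best possible. For S = {0,1}^d, counting the possible outputs gives a lower bound of Ω(d) tests, so a factor of about √d remains open for general subset problems.

## Appendix: The Construction of the Conflict Graph

To determine Γ we need the signs of fewer than n⁴ numbers

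  v·x = x[ab] + x[a′b′] − x[ab′] − x[a′b],

where v ∈ {−1,0,1}^d. Each of them is a nonzero integer of absolute value at most 4·2^B.

Each v is the difference of two tours. Indeed, take a tour that runs a, b, …, b′, a′, … and reverse the part from b to b′. So threshold tests apply to v·x. We find its sign, then its binary exponent, and then its leading digits. In this way O(L) tests confine v·x to an interval of length at most |v·x|/(2D). We call this *measuring* v.

Call v *settled* if v·x′ has the same sign for all parameters x′ consistent with the answers so far. In one round, draw 2D vectors independently and uniformly from the unsettled ones, and measure them.

For the analysis, order the unsettled vectors by |v·x| and apply Lemma 1 with all of them eligible. With probability at least 1/2, a uniformly chosen unsettled v is a signed sum of at most D measured vectors v′ with |v′·x| ≤ |v·x|. In that case every consistent x′ satisfies

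  |v·x′ − v·x| ≤ D · |v·x|/(2D) = |v·x|/2,

and v is settled.

Each round thus at least halves the expected number of unsettled vectors. After ⌈log₂(10n⁴)⌉ rounds, none remains with probability at least 9/10. The total number of tests is O(DL log n).

## References

1. P. Weiner, S. L. Savage and A. Bagchi, Neighborhood search algorithms for finding optimal traveling salesman tours must be inefficient, *Proc. 5th ACM STOC*, 1973.
2. S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi, Optimization by simulated annealing, *Science* 220, 1983.
3. G. Dueck and T. Scheuer, Threshold accepting, *J. Comput. Phys.* 90, 1990.
4. F. Meyer auf der Heide, A polynomial linear search algorithm for the n-dimensional knapsack problem, *J. ACM* 31, 1984.
5. M. Kolinek, A polynomial-time linear decision tree for the traveling salesman problem and other NP-complete problems, *Discrete Comput. Geom.* 2, 1987.
6. D. M. Kane, S. Lovett and S. Moran, Near-optimal linear decision trees for k-SUM and related problems, arXiv:1705.01720.
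7. M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan, Point location and active learning: learning halfspaces almost optimally, arXiv:2004.11380.
8. V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider and D. P. Woodruff, Combinatorial optimization using comparison oracles, arXiv:2511.15142.
9. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* 42, 1995.
10. G. M. Ziegler, Lectures on 0/1-polytopes, in *Polytopes: Combinatorics and Computation*, DMV Seminar 29, 2000.
11. D. Russo and B. Van Roy, An information-theoretic analysis of Thompson sampling, *J. Mach. Learn. Res.* 17, 2016.
12. A. C. Yao, Probabilistic computations: toward a unified measure of complexity, *Proc. 18th IEEE FOCS*, 1977.
13. S. Lin and B. W. Kernighan, An effective heuristic algorithm for the traveling-salesman problem, *Operations Research* 21, 1973.
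14. D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, *Discrete Math.* 41, 1982.
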